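# One Bad Reward Is Enough: A Short Proof of the MIN Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompted by the work of Galichet, Sebag and Teytaud (2013) on risk-aware bandits, this paper gives a short proof of their regret bounds for MIN, the algorithm that plays the arm whose worst observed reward is highest. The proof rests on one observation: an arm is never played again once it has returned a reward below the largest essential infimum. Each suboptimal arm is therefore played at most a geometric number of times. This yields the original bounds with the same constants, and removes their logarithmic dependence on the horizon. For continuous rewards, the geometric bound is shown to be exact in the limit.

## 1. Introduction

In the multi-armed bandit (MAB) framework, a learner repeatedly chooses among arms with unknown reward distributions, and is judged by its regret with respect to the best arm. Regret analyses commonly proceed in two stages. One first shows that all empirical estimates are accurate with high probability, and then that accurate estimates leave room for few mistakes.

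This paper is concerned with the MIN algorithm of Galichet, Sebag and Teytaud (2013), hereafter GST. MIN is the limit of their risk-aware algorithm MaRaB as the risk level goes to 0. Their main theorem states that MIN has logarithmic regret when the safest arm also has the best mean and the lower tails are not too thin. Its proof follows the two stages above.

For MIN, the first stage can be skipped. It suffices to wait for one bad reward from each suboptimal arm. The theorem and the related work are recalled in section 2, and the idea is presented in section 3. The complete proof, which gives bounds independent of the horizon, is in section 4. Examples show that the leading constant in expectation is optimal, and justify two necessary adjustments to the printed statement of the theorem (section 5). Some perspectives close the paper.

## 2. State of the art

This section fixes the notation, states the theorem to be proved, and reviews the work on which the proof draws.

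### 2.1 Formal background

There are $K$ arms. Arm $i$ has a reward distribution $\nu_i$ on $[0,1]$, with mean $\mu_i$ and essential infimum $a_i$. Its $u$-th selection returns $x_{i,u}\sim\nu_i$, all rewards being independent. Set

$$\mu^*=\max_i\mu_i,\qquad a^*=\max_i a_i,\qquad \Delta_{\mu,i}=\mu^*-\mu_i,\qquad \Delta_{a,i}=a^*-a_i .$$

Let $S=\{i:\mu_i<\mu^*\}$ be the set of suboptimal arms, and let $n_{i,t}$ count the selections of arm $i$ in rounds $1,\dots,t$. The cumulative regret is

$$\mathcal R_t=\sum_{i\in S}\Delta_{\mu,i}\,n_{i,t}.$$

It vanishes if $S$ is empty, a case excluded from now on. Write $\Delta_{\mu,\max}=\max_{i\in S}\Delta_{\mu,i}$ and $\Delta_{a,\min}=\min_{i\in S}\Delta_{a,i}$.

The *index* of an arm is the smallest reward it has returned so far. An untried arm has index $+\infty$. In each round MIN selects an arm of maximal index, ties being broken arbitrarily.

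Two assumptions are made.

- **(A1)** Every $i\in S$ satisfies $a_i<a^*$.
- **(A2)** There is $A>0$ such that $\mathbb P(x_{i,1}\le a_i+\epsilon)\ge\min(1,A\epsilon)$ for all $i\in S$ and $0<\epsilon<\Delta_{a,i}$.

(A1) is the GST assumption that the best arm for the infimum is best for the mean, with $\Delta_{a,\min}>0$ so that their bound is finite. (A2) is a weakening of their tail assumption, which asks for the lower bound $A\epsilon$ on every arm and for every $\epsilon>0$.

**Theorem 2.1** (GST, Propositions 4.3 and 4.4). *Assume (A1) and (A2), and let*

$$B=\frac{K-1}{A}\,\frac{\Delta_{\mu,\max}}{\Delta_{a,\min}},\qquad D=(K-1)\,\Delta_{\mu,\max}.$$

*For every $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the regret of MIN satisfies*

$$\mathcal R_t\le B\log\frac{tK}{\delta}+D. \tag{1}$$

*If moreover $t\ge B$, then*

$$\mathbb E[\mathcal R_t]\le B\left(\log\frac{t^2K}{B}+1\right)+D. \tag{2}$$

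*If $\Delta_{\mu,i}\le\Delta_{a,i}$ for all $i$, both statements hold with $B=(K-1)/A$. If there are $k$ optimal arms, $K-1$ may be replaced by $K-k$.*

This statement adjusts the printed one in two places.

- The condition $t\ge B$ is the one used in the GST proof. Their statement prints it with the ratio of margins inverted, and Eq. (2) is false under that condition (section 5.2).
- The tail assumption is given an explicit range and is capped at 1, since no probability is at least $A\epsilon$ for every $\epsilon>0$.

### 2.2 Related work

The closest work is the GST proof, itself inspired by Sani et al. (2012). It has five steps:

1. A lemma bounds the deviation of an empirical minimum, for every accuracy and sample size.
2. A second lemma extends this bound to $K$ arms.
3. A union bound over $u\le t$ gives an event on which every $u$-sample minimum is within $\epsilon/u$ of its infimum.
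4. On this event, a comparison with the best arm is solved for $n_{i,t}$, giving Eq. (1).
5. The expectation is split over the event and its complement, and $\delta$ is tuned to $t$, giving Eq. (2).

No other proof of Theorem 2.1 is known to the present author. The thesis of Galichet (2015) also treats risk-aware bandits, but its text was not available for comparison. Later work on risk-aware regret minimization mostly studies other algorithms, based on confidence bounds or Thompson sampling; see the survey of Tan et al. (2022).

The ingredients used below have precedents. GST use, in step 4, the fact that the index of the best arm stays at or above $a^*$. They also observed in a simulation that the regret of MIN stops growing. Comparing indices with a fixed level is standard in the analysis of optimistic algorithms (Auer et al., 2002; Lattimore and Szepesvári, 2020, chapter 7). Bubeck et al. (2013) obtain bounded regret from such a level when the learner knows it. Discarding an arm at its first failure is the 1-failure strategy for Bernoulli arms studied by Berry et al. (1997).

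More broadly, greedy algorithms are known to succeed in other models when the feedback from a suboptimal action suffices to expose it (Slivkins et al., 2025; Karajgikar et al., 2026). No result from these works, or from GST, is invoked in the proofs.

## 3. Overview of the approach

Call a reward *bad* if it is strictly below $a^*$. For each arm, define the probability of a bad reward and the rank of the first one:

$$p_i=\mathbb P(x_{i,1}<a^*),\qquad \tau_i=\inf\{u\ge1: x_{i,u}<a^*\}.$$

If $a_i<a^*$, then $p_i>0$ and $\tau_i$ is geometric with parameter $p_i$. If $a_i=a^*$, then $\tau_i=\infty$ almost surely.

MIN does not know $a^*$, yet it drops each arm at its first bad reward, because some competitor never returns one. The variable $\tau_i$ depends only on the rewards of arm $i$. It involves neither the algorithm nor the horizon, so no estimate has to be tracked over time.

## 4. Analysis

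This section bounds the number of selections by $\tau_i$, and reads both regret bounds off the tail of $\tau_i$.

**Lemma 4.1.** *Almost surely, $n_{i,t}\le\tau_i$ for all $i$ and $t$.*

*Proof.* Almost surely, an arm with infimum $a^*$ returns no bad reward, so its index is always at least $a^*$. After $\tau_i$ selections, the index of arm $i$ is below $a^*$, so it is never maximal again. ∎

**Proposition 4.2.** *Assume (A1) and (A2), and let*

$$B_0=\sum_{i\in S}\frac{\Delta_{\mu,i}}{A\,\Delta_{a,i}},\qquad D_0=\sum_{i\in S}\Delta_{\mu,i}.$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_t\mathcal R_t\le B_0\log\frac K\delta+D_0. \tag{3}$$

*Furthermore,*

$$\mathbb E\Big[\sup_t\mathcal R_t\Big]\le B_0+D_0. \tag{4}$$

*Proof.* Let $i\in S$. By (A2), $1-p_i\le\max(0,1-A\epsilon)\le e^{-A\epsilon}$ for all $0<\epsilon<\Delta_{a,i}$, hence $1-p_i\le e^{-A\Delta_{a,i}}$. Thus, for every real $s\ge0$,

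$$\mathbb P(\tau_i>1+s)=(1-p_i)^{\lfloor s\rfloor+1}\le e^{-A\Delta_{a,i}s}. \tag{5}$$

The right-hand side equals $\delta/K$ at $s=\log(K/\delta)/(A\Delta_{a,i})$. So, with probability at least $1-\delta$,

$$\tau_i\le1+\frac{\log(K/\delta)}{A\Delta_{a,i}}\quad\text{for all } i\in S.$$

Integrating Eq. (5) over $s\ge0$ gives $\mathbb E[\tau_i]\le1+1/(A\Delta_{a,i})$. Both claims follow, since $\sup_t\mathcal R_t\le\sum_{i\in S}\Delta_{\mu,i}\tau_i$ by Lemma 4.1. ∎

*Proof of Theorem 2.1.* The sums $B_0$ and $D_0$ have $K-k\le K-1$ terms. Bounding them term by term gives $B_0\le B$ and $D_0\le D$ in each case of the theorem. Then Eq. (3) implies Eq. (1) because $t\ge1$. Eq. (4) implies Eq. (2) whenever $t^2K\ge B$, and in particular when $t\ge B$. ∎

**Remark.** The expected regret is bounded under (A1) alone, since Lemma 4.1 gives $\mathbb E[\mathcal R_t]\le\sum_{i\in S}\Delta_{\mu,i}/p_i$. Assumption (A2) only serves to bound $p_i$ in terms of the margins.

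The proof of the theorem is now complete. The next result is a complement, showing that Lemma 4.1 loses nothing in the limit when the rewards are continuous.

**Proposition 4.3.** *Assume (A1), and that no $\nu_i$ with $i\in S$ has an atom at $a^*$. Then almost surely each arm $i\in S$ is selected exactly $\tau_i$ times in total. Consequently,*

$$\lim_{t\to\infty}\mathcal R_t=\sum_{i\in S}\Delta_{\mu,i}\,\tau_i\quad\text{a.s.},\qquad \lim_{t\to\infty}\mathbb E[\mathcal R_t]=\sum_{i\in S}\frac{\Delta_{\mu,i}}{p_i}. \tag{6}$$

*Proof.* Almost surely, $\inf_u x_{j,u}=a_j$ for every arm $j$, and each $i\in S$ has $\tau_i<\infty$ and no reward equal to $a^*$. Work on this event.

Suppose that some $i\in S$ is selected fewer than $\tau_i$ times. Its index then never falls below $c=\min_{u<\tau_i}x_{i,u}>a^*$, where an empty minimum is $+\infty$. Some arm $j$ is selected infinitely often, and its index is at least $c$ whenever it is selected. But that index converges to $a_j\le a^*<c$, a contradiction.

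Together with Lemma 4.1, this proves the first claim. The limit of the expectation follows by monotone convergence. ∎

**Discussion.** The proof of Theorem 2.1 shares two elementary computations with the GST proof: the probability that independent draws all miss a set, here needed at the single level $a^*$, and a union bound over arms. It dispenses with the moving accuracy $\epsilon/u$, the event uniform in time, the inequality to be solved for $n_{i,t}$, the splitting of the expectation and the tuning of $\delta$. The $\log t$ terms in Eqs. (1) and (2) came from those steps, and disappear with them.

Bounded regret does not contradict the lower bound of Lai and Robbins (1985), which concerns algorithms that perform well on every instance of a model. If the unique arm with infimum $a^*$ has a suboptimal mean, Lemma 4.1 shows that MIN settles on it and suffers linear regret.

## 5. Validation on examples

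The examples of this section are computed exactly. They address two questions: how tight the bounds are, and why Theorem 2.1 is stated as it is.

### 5.1 Proof of concept

GST first test MIN on uniform distributions $\nu_i=\mathcal U([\mu_i-r_i,\mu_i+r_i])$ satisfying (A1). There $p_i=\min(1,\Delta_{a,i}/(2r_i))$, so Eq. (6) gives the expected height of the plateau they observed:

$$\lim_{t\to\infty}\mathbb E[\mathcal R_t]=\sum_{i\in S}\Delta_{\mu,i}\max\left(1,\frac{2r_i}{\Delta_{a,i}}\right).$$

In particular, let one arm be uniform on $[\Delta,\Delta+\frac12]$ and the others uniform on $[0,\frac12]$, with $0<\Delta\le\frac12$. Then (A2) holds with $A=2$, and the limit equals $(K-1)/2=B_0$. As $D_0=(K-1)\Delta$ can be made arbitrarily small, the coefficient of $B_0$ in Eq. (4) cannot be reduced.

### 5.2 Artificial problems

**The condition on $t$.** The printed statement of GST asserts Eq. (2) for $t\ge\frac{K-1}{A}\frac{\Delta_{a,\min}}{\Delta_{\mu,\max}}$. Take

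$$\nu_1=\mathcal U\big([\tfrac1{400},\tfrac{399}{400}]\big),\qquad \nu_2=\mathcal U\big([0,\tfrac12]\big),\qquad A=1.$$

Then $\Delta_{\mu,\max}=1/4$, $\Delta_{a,\min}=1/400$ and $B=100$, and the printed condition reads $t\ge1/100$. At $t=3$, the right-hand side of Eq. (2) is $100(\log0.18+1)+1/4<0$, whereas the regret is nonnegative. The printed condition must therefore be corrected, and $t\ge B$ is what the GST proof uses.

**The range of $\epsilon$.** The constant $A$ cannot be taken from an arbitrarily small neighborhood of the infimum. Let arm 1 always return $1/2$, and let arm 2 be Bernoulli with mean $1/4$. Both satisfy $\mathbb P(x_{i,1}\le a_i+\epsilon)\ge10\epsilon$ for $\epsilon\le3/40$. With probability $1/4$, arm 2 first returns 1 and is selected again in round 3, so that $\mathcal R_3=1/2$. Yet Eq. (1) with $A=10$ and $\delta=1/8$ would give $\mathcal R_3\le\frac1{20}\log48+\frac14<\frac12$ with probability at least $7/8$.

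A local assumption is still covered, with the appropriate constant. If the lower bound $A\epsilon$ holds for $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le1$, then by monotonicity (A2) holds with $A\epsilon_0$ in place of $A$.

## 6. Discussion and perspectives

The main contribution of this paper is a proof of the GST regret bounds from the inequality $n_{i,t}\le\tau_i$ and the tail of a geometric variable. A second contribution is that the same inequality gives bounds independent of the horizon, and leads to the exact limiting regret for continuous rewards.

The argument relies on the empirical minimum never underestimating the essential infimum. The empirical conditional value at risk has no such property, so MaRaB at a fixed positive risk level lies outside this analysis, as it lies outside that of GST. A natural next question is how fast the risk level must decrease with time for a similar argument to apply.
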